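# Can a Denoiser Make Moser–Tardos Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moser–Tardos algorithm resamples only violated constraints, and its output is biased in general. Partial rejection sampling removes the bias by also resampling satisfied constraints. We show that the resampling distribution alone can remove it, provided that it may depend on the visible variables, as in masked diffusion. For every product distribution $\mu$ and every constraint system whose feasible set $\mathcal F$ has positive probability, some memoryless kernel makes Moser–Tardos repair return exactly $\mu(\cdot\mid\mathcal F)$. With $n$ variables and arity at most $k$, it takes at most $\min\{n,\,k\ln(1/\mu(\mathcal F))\}$ rounds in expectation. No local lemma condition is needed. When all violated constraints are masked together, one round suffices for monotone constraints. Logarithmically many rounds suffice for constraints of arity two, up to a constant factor from the existence threshold of the local lemma. For correlated data, we determine the smallest error that any kernel can achieve. The general results concern existence: the kernels cannot always be sampled efficiently unless NP = RP.

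## 1 Introduction

A local repair sampler has two parts. A *mask rule* chooses the variables to replace, and a *kernel* supplies their new values. Classical algorithms fix the kernel by redrawing each variable from its original distribution. Moser & Tardos (2010) mask the variables of a violated constraint. Their algorithm samples exactly on *extremal* instances, where overlapping constraints cannot fail together, but it is biased in general. General partial rejection sampling (PRS) restores exactness by enlarging the mask (Guo et al., 2019). Its efficiency guarantee requires a quadratic local lemma condition and a bound on overlaps. The exact sampler of Liu et al. (2026) needs only the quadratic condition, and it also redraws variables outside the violated constraints.

Anonymous (2026) make the kernel a free parameter by letting a masked diffusion model fill the mask. They keep the PRS mask, certify termination, and obtain exactness through an acceptance test with restarts. Their template raises a question that does not arise for a fixed kernel. *Once the kernel is free, must the mask be enlarged at all?*

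As an example, draw three fair bits and forbid adjacent ones. If we mask all violated constraints and redraw with fair coins, the output is $101$ with probability $1/7$ instead of $1/5$. Now treat each of $110$, $011$ and $111$ as follows. With probability $3/5$, clear only the middle bit. Otherwise, move to $010$ or $000$ with equal probability. Every solution then has probability $1/8+3/40=1/5$.

It is not clear that such a correction exists in general. The kernel cannot alter a feasible draft, and it can reach a variable only through a violated constraint. We prove that a correction always exists and that it needs few changes.

**Contributions.**

- For every product distribution and every rule that masks a violated constraint, we construct a memoryless kernel with exact output and no restarts. Its expected number of rounds is at most $k$ times the logarithm of the cost of rejection sampling (Section 3).
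- We obtain exact parallel repair in one round for monotone constraints, and in logarithmically many rounds under two local lemma conditions. One condition is linear in the dependency degree, so it extends past the quadratic barrier for polynomial-time sampling (Section 4).
- For arbitrary data, we give a formula for the least achievable output error. Product distributions are the only ones for which it always vanishes (Section 5).

The main tool is a known routing lemma on the hypercube that strengthens Reimer's butterfly lemma. To our knowledge, its connection to resampling algorithms is new.

## 2 Background

### 2.1 Repair with a masked kernel

Let $\Omega=\prod_{v=1}^n\Sigma_v$ be finite. Constraint $i\in[m]$ has a bad event $A_i$ determined by a nonempty scope $V_i$ of size at most $k$. Put
$$\mathrm{Bad}(x)=\{i:x\in A_i\},\qquad \mathcal F=\{x:\mathrm{Bad}(x)=\varnothing\},\qquad V(S)=\bigcup_{i\in S}V_i .$$
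Two distinct constraints are neighbors if their scopes meet. Let $\Gamma(i)$ be the set of neighbors of $i$, and let $\Delta\ge1$ bound every $|\Gamma(i)|$. Throughout, $\mu=\bigotimes_v\mu_v$ is a product distribution with $\mu(\mathcal F)>0$. We write $\mu_{\mathcal F}=\mu(\cdot\mid\mathcal F)$ and $p_\star=\max_i\mu(A_i)$.

**Mask rules.** A mask rule assigns a set $B(x)\subseteq[n]$ to each infeasible $x$. It is *focused* if $B(x)$ always contains the scope of some violated constraint. It is *complete* if $B(x)$ always contains $V(\mathrm{Bad}(x))$. The *sequential Moser–Tardos rule* masks the scope of the first violated constraint and is focused. The *parallel Moser–Tardos rule* masks exactly $V(\mathrm{Bad}(x))$. It is complete, as is the PRS rule.

**Kernels.** Following Anonymous (2026), a *memoryless kernel* specifies a distribution $K_B(z,\cdot)$ on assignments to $B$, for each mask $B$ and visible assignment $z$. While $X_t$ is infeasible, the sampler replaces its values on $B(X_t)$ with a draw from the kernel. The number of rounds is $\tau$. The kernel sees neither the history nor the old masked values. By the chain rule, an unrestricted denoiser that is told $B$ can realize any such kernel by unmasking one variable at a time.

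### 2.2 The local lemma and antipodal routing

The local lemma condition asks for $\xi_i\in[0,1)$ with
$$\mu(A_i)\le\xi_i\prod_{j\in\Gamma(i)}(1-\xi_j)\qquad(i\in[m]).\tag{1}$$
It holds with $\xi_i=1/(\Delta+1)$ when $ep_\star(\Delta+1)\le1$. Under (1), every event $E$ determined by a set $W$ of variables satisfies
$$\mu_{\mathcal F}(E)\le\mu(E)\prod_{j:V_j\cap W\ne\varnothing}(1-\xi_j)^{-1}\tag{2}$$
(Haeupler et al., 2011, Theorem 2.1).

For $x\in\{0,1\}^d$, let $\bar x$ be its bitwise complement. For a set $U$, let $\bar U=\{\bar x:x\in U\}$.

**Lemma 2.1 (Antipodal routing).** *Let $U\subseteq\{0,1\}^d$. For each $x\in U$, let $S(x)\subseteq[d]$ be such that every point agreeing with $x$ on $S(x)$ lies in $U$. Let $b_v$ count the cube edges in direction $v$ with exactly one endpoint in $U$. Then there is a bijection $\pi:U\to\bar U$ such that $\pi(x)$ agrees with $x$ outside $S(x)$, and*
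$$|\{x\in U:\pi(x)_v\ne x_v\}|\le b_v\qquad(v\in[d]).$$

Without the last bound, this is a form of the butterfly lemma of Reimer (2000). The coordinatewise strengthening and its determinant proof appear in the recent proof of the Aaronson–Ambainis conjecture (Turturean, 2026, Theorem 3.1; Blanc et al., 2026). We claim no novelty for the lemma. Appendix A.1 proves the form stated here.

## 3 Masked diffusion meets Moser–Tardos

### 3.1 Exact repair for every instance

A *repair path* is a sequence $x_0,\dots,x_L$ in which only $x_L$ is feasible and each $x_{t+1}$ agrees with $x_t$ outside $B(x_t)$. A *plan* is a finitely supported distribution on repair paths. We write its random path as $X_0,\dots,X_\tau$, and we let $N_v$ count the steps at which variable $v$ changes value. A plan is *exact* if $X_0\sim\mu$ and $X_\tau\sim\mu_{\mathcal F}$.

A plan may use hidden randomness and memory. A standard occupation-measure argument removes both.

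**Lemma 3.1 (From plans to kernels).** *For every plan, there is a memoryless kernel whose sampler, started from the same initial distribution, terminates almost surely with the same output distribution. The sampler visits each infeasible assignment no more often in expectation than the plan does.*

Bounds on $\mathbb E\tau$ and $\mathbb E\sum_t|\mathrm{Bad}(X_t)|$ therefore pass from plans to kernels. Bounds on $\mathbb EN_v$ also pass if the kernel may read the old masked values. Appendix A.2 proves both statements.

Let $z^{v\leftarrow a}$ denote $z$ with coordinate $v$ set to $a$. For independent $X\sim\mu$ and $Z\sim\mu_{\mathcal F}$, define
$$I_v=\mathbb P\big(Z^{v\leftarrow X_v}\notin\mathcal F\big).$$
This is the probability that redrawing $v$ breaks a random solution.

**Theorem 3.2 (Exact repair).** *For every focused mask rule, there is an exact plan with*
$$\mathbb EN_v\le I_v\quad\text{for all }v,\qquad \mathbb E\tau\le\sum_vI_v.$$
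*Hence some memoryless kernel, started from $\mu$, returns exactly $\mu_{\mathcal F}$ after at most $\sum_vI_v$ expected rounds.*

The proof conditions on the box spanned by $X$ and $Z$. This box is a hypercube in which $Z$ is a uniform solution and $X$ is its antipode. We apply Lemma 2.1 to the infeasible points of the box. Iterating $\pi$ gives disjoint repair paths that carry the antipodes of solutions bijectively onto the solutions. Appendix A.3 gives the details.

### 3.2 Recovery of the Moser–Tardos bound

**Corollary 3.3 (Explicit costs).** *The plan of Theorem 3.2 satisfies*
$$\mathbb E\tau\le\min\Big\{n,\ k\ln\frac1{\mu(\mathcal F)}\Big\}.$$
*Under (1), it also satisfies*
$$\mathbb EN_v\le\sum_{i:v\in V_i}\frac{\xi_i}{1-\xi_i},\qquad \mathbb E\tau\le\sum_i|V_i|\frac{\xi_i}{1-\xi_i}.\tag{3}$$

The first bound in (3) equals the Moser–Tardos bound on how often $v$ is redrawn. The second is at most $k$ times their bound on the number of resamplings. Both now hold with exact output throughout the local lemma regime.

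Call an instance *monotone* if its variables are bits and each $A_i$ says that all bits in $V_i$ equal one.

**Proposition 3.4 (Both bounds in Theorem 3.2 are attained).**

*(a) For every monotone instance, every exact plan has $\mathbb EN_v\ge I_v$.*

*(b) Take fair bits and $A_j=\{x_1=\dots=x_{j-1}=1,\ x_j=0\}$ with $V_j=[j]$, for $j\in[n]$. Under either Moser–Tardos rule, every exact plan has $\mathbb E\tau\ge n/2=\sum_vI_v$.*

The instance in (b) is extremal, so fair-coin resampling is already exact. It needs $2^n-1$ expected rounds (Guo et al., 2019, Theorem 13), whereas Theorem 3.2 gives $n/2$. Appendix B proves the corollary and the proposition.

## 4 Exact repair in few parallel rounds

A complete rule lets the kernel choose which violated constraints to act on. This freedom shortens repair paths.

**Theorem 4.1 (Worst-case path length).** *For every complete rule, there is an exact plan with $\mathbb EN_v\le I_v$ for all $v$ and with $\tau\le\min\{m,n\}$ on every path. For monotone instances, the last bound improves to $\tau\le1$.*

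The monotone case makes the deletion method of probabilistic combinatorics exact. For example, take any edge probability below one. A binomial random graph can be turned into a sample of the same model conditioned on being triangle-free by deleting only edges that lie in triangles. Harris's inequality already gives a coupling by deletion. The additional conclusion is that every edge outside all triangles survives.

For the next theorem, let $X,X'\sim\mu$ be independent and put
$$\hat p=\max_i\ \mathbb P\Big(A_i\cap\prod_v\{X_v,X'_v\}\ne\varnothing\Big).$$
Then $p_\star\le\hat p\le2^kp_\star$. For clauses on $k$ fair bits, $\hat p=(3/4)^k$.

**Theorem 4.2 (Logarithmically many rounds).** *Fix a complete rule.*

*(a) If $k\le2$ and $8p_\star\Delta\le1$, there is an exact plan with*
$$\mathbb E\tau\le1+\log_2m,\qquad \sum_t|\mathrm{Bad}(X_t)|\le3m.$$

*(b) For any $k$, if $4e\hat p(\Delta+1)^2\le1$, there is an exact plan with*
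$$\mathbb E\tau\le(\Delta+1)(1+\log_2m),\qquad \mathbb E\sum_t|\mathrm{Bad}(X_t)|\le m.$$
*If $\mu$ is uniform and constraints can be evaluated in polynomial time, an algorithm generates this path from $X_0$. For every $\delta\in(0,1/2]$, with probability at least $1-\delta$ its running time is at most $(m/\delta)^{O(k\Delta)}$ times a polynomial in the input size.*

The corresponding PRS guarantee needs $6ep_\star\Delta^2\le1$, an overlap condition, and the enlarged mask. Neither part above needs the overlap condition or the enlarged mask, and part (a) is linear in $\Delta$. Under the parallel Moser–Tardos rule, the order $\log m$ in (a) cannot be improved. Appendix C proves both theorems and this lower bound.

## 5 The best possible repair for correlated data

Now let the draft have an arbitrary distribution $p$ with $p(\mathcal F)>0$, and let the target be $p_{\mathcal F}=p(\cdot\mid\mathcal F)$. Fix a focused rule. Call $D\subseteq\Omega$ *closed* if, for every infeasible $x\in D$, it contains all assignments that agree with $x$ outside $B(x)$. No kernel can leave a closed set, and this is the only obstruction to exactness.

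**Theorem 5.1 (Optimal output error).** *Over almost surely terminating memoryless kernels started from $p$, the least total variation distance between the output and $p_{\mathcal F}$ is*
$$\varepsilon^\star=\max_{D\text{ closed}}\big(p(D)-p_{\mathcal F}(D)\big).$$
*If $p=\sum_\theta w_\theta\mu^\theta$ is a finite mixture of product distributions, then*
$$\varepsilon^\star\le\frac12\sum_\theta w_\theta\Big|1-\frac{\mu^\theta(\mathcal F)}{p(\mathcal F)}\Big|.\tag{4}$$
*If $p$ is not a product distribution, then $\varepsilon^\star>0$ under the Moser–Tardos rules for some single constraint on one variable.*

Anonymous (2026, Theorem D.12) obtain the error on the right of (4) for the PRS mask when $\theta$ is visible and retained. Here $\theta$ may be hidden and the rule may be any focused rule. The proof is in Appendix D.

The formula also explains why product distributions are special. Two events *occur disjointly* at $x$ if disjoint sets of coordinates of $x$ certify them. Under a product distribution, this has probability at most the product of their probabilities (van den Berg & Kesten, 1985; Reimer, 2000). If $D$ is closed and $x\in D\setminus\mathcal F$, then the masked values certify infeasibility and the visible values certify membership in $D$. Hence $\mu(D\setminus\mathcal F)\le\mu(D)(1-\mu(\mathcal F))$, which rearranges to $\mu(D)\le\mu_{\mathcal F}(D)$. This gives a second proof of exactness, without the cost bounds.

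**Limitations.** We do not give a faster sampling algorithm. Sampling the kernels of Theorem 3.2 in polynomial time would solve every satisfiable CNF formula in expected polynomial time. The algorithm in Theorem 4.2(b) keeps a hidden state and calls the sampler of Liu et al. (2026). Our kernels draw the masked variables jointly, and we make no claim that they can be learned.

## 6 Conclusion

For product distributions, the bias of Moser–Tardos can always be removed by changing its resampling distribution, at a cost controlled by the boundary of the feasible set. For correlated data, closed sets determine how much bias must remain. We leave open whether $O(\log m)$ parallel rounds suffice under a linear local lemma condition at every arity, and whether the factor $k$ can be removed from the round bounds of Corollary 3.3.

## AI use statement

This paper was written by an AI system. Its proofs have not been independently reviewed or machine-checked.

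## A Exact repair with a focused mask

### A.1 Proof of the routing lemma

*Proof of Lemma 2.1.* Assume that $U$ is nonempty, and work with formal power series in $t_1,\dots,t_d$ over $\mathbb Q$. For $S\subseteq[d]$, let $C_S$ be the tensor product whose $v$th factor is $\begin{pmatrix}1&t_v\\t_v&1\end{pmatrix}$ for $v\in S$ and the identity otherwise. Thus $C_S(x,y)=\prod_{v:x_v\ne y_v}t_v$ if $x$ and $y$ agree outside $S$, and $C_S(x,y)=0$ otherwise. Put $C=C_{[d]}$ and define matrices indexed by $x,w\in U$:
$$M(x,w)=C_{S(x)}(x,\bar w),\qquad H(x,w)=C(x,\bar w),\qquad G(x,w)=C_{S(x)^c}^{-1}(x,w).$$

We have $C_S=C_{S^c}^{-1}C$. Row $x$ of $C_{S(x)^c}^{-1}$ is supported on points that agree with $x$ on $S(x)$, and these all lie in $U$. Therefore $M=GH$. Since $G$ is the identity at $t=0$, its determinant has constant term one.

The diagonal entries of $H$ equal $t_1\cdots t_d$, and its other entries have smaller total degree. Hence $\det H$ is a nonzero polynomial. Its degree in each $t_v$ is at most $|U|$.

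The set $U$ contains $e_v=(|U|-b_v)/2$ disjoint edges in direction $v$. For such an edge $\{x,x'\}$, row $x$ of $H$ minus $t_v$ times row $x'$ is divisible by $1-t_v^2$. So $(1-t_v^2)^{e_v}$ divides $\det H$. These factors are coprime for different $v$, and therefore
$$\det H=P\prod_v(1-t_v^2)^{e_v}$$
for a nonzero polynomial $P$ of degree at most $b_v$ in each $t_v$.

It follows that $\det M$ is $P$ times a series with constant term one. A monomial $\prod_vt_v^{\alpha_v}$ of least total degree in $P$ therefore also occurs in $\det M$, and $\alpha_v\le b_v$. Each entry of $M$ is a monomial or zero, so some term of the Leibniz expansion equals this monomial up to sign. That term specifies a bijection $\pi:U\to\bar U$. It changes each $x$ only within $S(x)$, and it changes coordinate $v$ at exactly $\alpha_v$ points. □

### A.2 Removing memory

*Proof of Lemma 3.1.* Let $q_0$ be the initial distribution of the plan, and let $g(x)$ be its expected number of visits to $x$. The *context* of an infeasible $x$ is $c(x)=(B(x),x_{B(x)^c})$. Let $J(c,y)$ be the expected number of steps from context $c$ to assignment $y$, and put
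$$J(c)=\sum_yJ(c,y)=\sum_{x\notin\mathcal F:\,c(x)=c}g(x).$$
In context $c$, let the kernel produce $y$ with probability $J(c,y)/J(c)$. Define it arbitrarily when $J(c)=0$. The kernel preserves the visible values because every step of the plan does.

Let $R$ be the resulting transition matrix, with zero rows at feasible assignments. Then
$$(gR)(y)=\sum_cJ(c,y)=g(y)-q_0(y).$$
Iterating $g=q_0+gR$ shows that the sampler's expected visit counts $g'=\sum_{t\ge0}q_0R^t$ satisfy $g'\le g$. Its expected number of rounds is therefore finite, so it terminates almost surely. On $\mathcal F$, the vectors $g'$ and $g$ are the two output distributions. Both sum to one there, so they coincide.

If the kernel may read the old masked values, use $c(x)=x$ instead. The expected number of steps from $x$ to $y$ is then at most $J(x,y)$, so $\mathbb EN_v$ does not increase. □

### A.3 Proof of the exact repair theorem

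Draw $X\sim\mu$ and $Z\sim\mu_{\mathcal F}$ independently, and let $Q=\prod_v\{X_v,Z_v\}$. The box $Q$ is a hypercube whose directions are the coordinates with two values. Write $\bar y$ for the antipode of $y$ in $Q$, and put $F_Q=Q\cap\mathcal F$.

**Lemma A.1 (Conditioning on the box).** *Given $Q$, the point $Z$ is uniform on $F_Q$ and $X=\bar Z$. Consequently, if a bijection $\phi_Q:\overline{F_Q}\to F_Q$ is fixed for each box, then $\phi_Q(X)\sim\mu_{\mathcal F}$.*

*Proof.* A pair $(x,z)$ with $z\in\mathcal F$ spans $Q$ exactly when $z\in F_Q$ and $x=\bar z$. Its probability is $\mu(z)\mu(\bar z)/\mu(\mathcal F)$. Because $\mu$ is a product distribution, this value is the same for all $z\in F_Q$. Thus $Z$ and $\phi_Q(X)$ are both uniform on $F_Q$ given $Q$, and they have the same distribution. □

**Lemma A.2 (Disjoint repair paths).** *For every focused rule and every box $Q$, there are vertex-disjoint repair paths in $Q$, without repeated points, that join $\overline{F_Q}$ bijectively to $F_Q$. Together they change variable $v$ at most $|\{z\in F_Q:z^{v\leftarrow\bar z_v}\notin\mathcal F\}|$ times.*

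*Proof.* Let $U=Q\setminus\mathcal F$. For $x\in U$, let $S(x)$ consist of the directions of $Q$ that lie in $B(x)$. A point of $Q$ that agrees with $x$ on $S(x)$ agrees with it on all of $B(x)$. Such a point is infeasible because the rule is focused. Lemma 2.1 gives a bijection $\pi:U\to\bar U$, and each move $x\to\pi(x)$ is a permitted repair step.

Start at a point of $\overline{F_Q}=Q\setminus\bar U$ and apply $\pi$ while the current point is in $U$. Suppose that $\pi^a(x)=\pi^b(x')$ for starting points $x,x'$ and $a\ge b$. Injectivity gives $\pi^{a-b}(x)=x'$. Since $x'$ is outside the image of $\pi$, we get $a=b$ and $x=x'$.

The paths therefore neither repeat points nor meet, and each ends in $F_Q$. As $|\overline{F_Q}|=|F_Q|$, the endpoint map is a bijection. Each move $x\to\pi(x)$ is used at most once, so $v$ changes at most $b_v$ times in total. This is the stated count. □

*Proof of Theorem 3.2.* Fix the paths of Lemma A.2 in each box, and follow the path in $Q$ that starts at $X$. By Lemma A.1, this plan is exact and
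$$\mathbb E[N_v\mid Q]\le\frac{|\{z\in F_Q:z^{v\leftarrow\bar z_v}\notin\mathcal F\}|}{|F_Q|}=\mathbb P\big(Z^{v\leftarrow X_v}\notin\mathcal F\mid Q\big).$$
Averaging over $Q$ gives $\mathbb EN_v\le I_v$. Every step changes some variable, so $\tau\le\sum_vN_v$. Lemma 3.1 supplies the kernel. □

## B Bounds on the number of repairs

*Proof of Corollary 3.3.* Each $I_v$ is at most one, which gives the bound $n$.

For the logarithmic bound, we use the coding argument of Paturi et al. (1999), which Traxler (2009) applied to influences. Fix an order $\omega$ of the variables and assign them in that order. At $v$, call a value *blocked* if it completes the scope of a constraint and violates that constraint. Draw from $\mu_v$ conditioned on the unblocked values, and abort if they have no mass.

Take $z\in\mathcal F$ with $\mu(z)>0$. Let $\beta_v(z,\omega)<1$ be the blocked mass at $v$ when the earlier values follow $z$. The procedure returns $z$ with probability
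$$\mu(z)\prod_v\big(1-\beta_v(z,\omega)\big)^{-1}\ge\mu(z)\exp\sum_v\beta_v(z,\omega).$$
If $z^{v\leftarrow a}$ is infeasible, it violates a constraint containing $v$. The value $a$ is then blocked whenever $v$ comes last in that scope. For uniform $\omega$, this has probability at least $1/k$. Hence $\mathbb E\beta_v(Z,\omega)\ge I_v/k$. Summing over $z$, averaging over $\omega$, and applying Jensen's inequality gives
$$1\ge\mu(\mathcal F)\,\mathbb E\exp\sum_v\beta_v(Z,\omega)\ge\mu(\mathcal F)\exp\Big(\frac1k\sum_vI_v\Big).$$

Now assume (1). If $Z^{v\leftarrow X_v}$ is infeasible, it violates some $i$ with $v\in V_i$. Apply (2) with $X_v$ fixed, and then average over $X_v$:
$$\mathbb P\big(Z^{v\leftarrow X_v}\in A_i\big)\le\frac{\mu(A_i)}{(1-\xi_i)\prod_{j\in\Gamma(i)}(1-\xi_j)}\le\frac{\xi_i}{1-\xi_i}.$$
A union bound over $i$ and a sum over $v$ give (3). □

*Proof of Proposition 3.4.* (a) Put $Z'=Z^{v\leftarrow X_v}$. On the event $Z'\in\mathcal F$, the pair $(Z,Z')$ is exchangeable, so this event contributes zero to $\mathbb E[Z'_v-Z_v]$. If $Z'\notin\mathcal F$, monotonicity forces $Z_v=0$ and $Z'_v=1$. Thus $\mu(x_v=1)-\mu_{\mathcal F}(x_v=1)=I_v$. Every coupling of $\mu$ and $\mu_{\mathcal F}$ disagrees at $v$ with at least this probability.

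(b) The only solution is the all-ones assignment, so $I_v=1/2$. Each mask is the prefix ending at the first current zero. Positions that have never been masked keep their initial values. A round therefore masks at most one initial zero that was not masked earlier. Every initial zero must be masked, and there are $n/2$ of them in expectation. □

## C Parallel repair

### C.1 Repair paths as words

A *pattern* is a partial assignment $\rho$ with domain $V(S)$, for some nonempty $S$, that violates every constraint in $S$. Let $\rho\circ y$ be the result of overwriting $y$ with $\rho$. Given patterns $\rho_1,\dots,\rho_L$ and $y\in\mathcal F$, put
$$x_t=\rho_{t+1}\circ\cdots\circ\rho_L\circ y\qquad(0\le t\le L).\tag{5}$$
Each coordinate of $x_t$ comes from the leftmost pattern in (5) that contains it, or from $y$ if there is none.

For $t<L$, the assignment $x_t$ extends $\rho_{t+1}$. It is therefore infeasible, and a complete rule masks the domain of $\rho_{t+1}$. So (5) is a repair path under every complete rule. We call $\rho_1,\dots,\rho_L$ a *word from $x_0$ to $y$*.

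**Lemma C.1 (Shortening a path).** *From a sequential Moser–Tardos repair path, one can extract a word with the same endpoints. Each pattern is the restriction of a point of the path to one violated scope, and it contains a variable absent from all earlier patterns. No variable changes more often than on the original path.*

*Proof.* Let $\rho_t$ be the restriction of $x_{t-1}$ to its mask. Then the path has the form (5). Delete each pattern whose domain is covered by the domains of earlier patterns. The leftmost pattern containing a given variable is never deleted, so $x_0$ is unchanged.

Up to repetitions, the successive values of $v$ are its values in the patterns that contain it, followed by $y_v$. Deletion passes to a subsequence, which cannot have more changes. □

*Proof of Theorem 4.1.* Apply Theorem 3.2 to the sequential rule, and shorten each path by Lemma C.1. The remaining patterns come from distinct constraints, and each introduces a new variable. There are thus at most $\min\{m,n\}$ of them.

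In a monotone instance, every pattern consists of ones. The union of the patterns in a nonempty word is then a single pattern with the same effect. Using it gives a path of length one and does not increase any $N_v$. □

In the next two proofs, we use
$$\sum_{t\ge1}\min\{1,m2^{-t}\}\le1+\log_2m.\tag{6}$$
To check this, write $\log_2m=a+\theta$ with $a$ an integer and $0\le\theta<1$. The sum equals $a+2^\theta\le a+1+\theta$.

### C.2 Constraints of arity two

*Proof of Theorem 4.2(a).* Take $X,Z,Q$ as in Appendix A.3. Let $Y\sim\mu_{\mathcal F}$ be the endpoint of the path for the sequential rule. We construct a short word from $X$ to $Y$.

*Levels.* Put $T_0=\varnothing$. Let $W^j$ equal $Z$ on $T_j$ and $X$ elsewhere, and set $T_{j+1}=T_j\cup V(\mathrm{Bad}(W^j))$. Since $Z$ is feasible, a constraint violated by $W^j$ has a variable outside $T_j$. There is thus a first $h$ for which $W^h$ is feasible. If $h=0$, then $Y=X$ and the empty word suffices. Otherwise, put $L_0=\varnothing$ and $L_j=T_j\setminus T_{j-1}$. We need two facts.

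(i) *For $2\le j\le h$, each $i\in\mathrm{Bad}(W^{j-1})$ has one variable in $L_{j-1}$ and one in $L_j$.* It has a variable outside $T_{j-1}$, and this variable lies in $L_j$. Hence $i\notin\mathrm{Bad}(W^{j-2})$. The assignments $W^{j-2}$ and $W^{j-1}$ differ only on $L_{j-1}$, so $V_i$ also meets $L_{j-1}$.

(ii) *Let $1\le j\le h$, and let $y\in Q$ agree with $X$ outside $T_j$. If $y$ violates $i$ and $V_i\not\subseteq T_j$, then $i\in\mathrm{Bad}(W^j)$.* At most one variable of $V_i$ lies in $T_j$, so $y$ agrees on $V_i$ with either $X$ or $W^j$. The first case would give $V_i\subseteq T_1\subseteq T_j$.

Apply (ii) with $j=h$ inductively along the sequential path. Every mask on that path lies in $T_h$, so $Y$ agrees with $X$ outside $T_h$.

*The word.* For $1\le j\le h$, let $\rho_j$ be the restriction of $W^{j-1}$ to $V(\mathrm{Bad}(W^{j-1}))$. Its domain contains $L_j$ and, by (i), lies in $L_{j-1}\cup L_j$. It agrees with $X$ on $L_j$. In the path (5) ending at $Y$, the point $x_j$ therefore lies in $Q$ and agrees with $X$ outside $T_j$. For $j\ge1$, it agrees with $Y$ on $T_{j-1}$. In particular $x_0=X$, and we have an exact plan with $\tau=h$.

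Suppose that $x_j$ violates $i$, where $1\le j<h$. If $V_i\subseteq T_j$, then $V_i$ meets $L_j$ because $Y$ is feasible. Otherwise, it meets $L_j$ by (ii) and (i). A scope meets at most two levels, so each constraint is violated at no more than two positive times. Including time zero gives the bound $3m$.

*The number of levels.* Suppose that $h\ge t\ge1$. Following (i) backward produces constraints $i_1,\dots,i_t$ and distinct variables $u_1,\dots,u_t$ such that:

- $X$ violates $i_1$, and $V_{i_1}$ contains $u_1$ but none of $u_2,\dots,u_t$;
- for $j\ge2$, $V_{i_j}=\{u_{j-1},u_j\}$ and the pair $(Z_{u_{j-1}},X_{u_j})$ violates $i_j$.

There are at most $2m\Delta^{t-1}$ sequences with these scopes. For each sequence, the $t$ violation events read disjoint coordinates of the pair $(X,Z)$. If $Z$ had distribution $\mu$, their joint probability would be at most $p_\star^t$.

The hypothesis implies $ep_\star(\Delta+1)\le1$, so (2) applies with $\xi_i=1/(\Delta+1)$. For fixed $X$, the event reads $t-1$ coordinates of $Z$, each lying in at most $\Delta+1$ scopes. Passing to $Z\sim\mu_{\mathcal F}$ therefore costs a factor of at most $(1+1/\Delta)^{(\Delta+1)(t-1)}\le4^{t-1}$. Thus
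$$\mathbb P(h\ge t)\le2mp_\star(4p_\star\Delta)^{t-1}\le m2^{-t},$$
and (6) completes the proof. □

### C.3 General arity

*Proof of Theorem 4.2(b).* Take $X,Z,Q$ as before. Call $i$ *active* if $A_i\cap Q\ne\varnothing$, and split the active constraints into connected components of the dependency graph. Let $s_i$ be the size of the component containing $i$, with $s_i=0$ if $i$ is inactive.

*The plan.* Different components use disjoint variables. The set $F_Q$ is the product of their solution sets and the full box on the remaining variables. Apply Lemma A.2 with the sequential rule, followed by Lemma C.1, to each component separately. A component with $s$ constraints receives an endpoint bijection realized by words of length at most $s$.

The product of these bijections, with the identity on the remaining variables, is a bijection $\overline{F_Q}\to F_Q$. By Lemma A.1, the image $Y$ of $X$ has distribution $\mu_{\mathcal F}$. For each $t$, merge the $t$th patterns of the component words into one pattern. This gives a word from $X$ to $Y$ whose path stays in $Q$. Constraint $i$ is satisfied from time $s_i$ onward, so
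$$\tau\le\max_is_i,\qquad\sum_t|\mathrm{Bad}(X_t)|\le\sum_is_i.$$

*Component sizes.* Suppose that $s_i>(\Delta+1)(t-1)$. Starting from $\{i\}$, repeatedly add a constraint of the component at distance exactly two from the chosen set. This is possible until $t$ constraints are chosen, since each closed neighborhood has at most $\Delta+1$ members. The result is an independent set that is connected in the square of the dependency graph. At most $(e\Delta^2)^{t-1}$ such sets of size $t$ contain $i$ (Borgs et al., 2013; Liu et al., 2026, Corollary 2.6).

If $Z$ had distribution $\mu$, the members of a fixed such set would all be active with probability at most $\hat p^t$. The hypothesis gives $ep_\star(\Delta+1)\le1/8$, so $(1-ep_\star)^{\Delta+1}\ge7/8$ and (1) holds with $\xi_j=ep_\star$. At most $(\Delta+1)t$ scopes meet those of the set. By (2) with $X$ fixed, the probability for $Z\sim\mu_{\mathcal F}$ is at most $(2\hat p)^t$. Hence
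$$\mathbb P\big(s_i>(\Delta+1)(t-1)\big)\le(e\Delta^2)^{t-1}(2\hat p)^t\le4\hat p\,2^{-t}\le\frac{2^{-t}}{\Delta+1}.\tag{7}$$
Summing over $t$ gives $\mathbb Es_i\le1$. A union bound over $i$ and (6) give $\mathbb E\max_is_i\le(\Delta+1)(1+\log_2m)$.

*Running time.* For uniform $\mu$ with $4ep_\star(\Delta+1)^2\le1$, Liu et al. (2026, Theorem 1.4) sample $\mu_{\mathcal F}$ exactly in expected polynomial time. Use their algorithm to draw $Z$. Finding the active constraints takes at most $m2^k$ evaluations. A component with $s$ constraints has a box of at most $2^{ks}$ points.

The argument above did not use the coordinate bound of Lemma 2.1. Any bijection $U\to\bar U$ made of permitted steps will therefore do. A deterministic bipartite matching algorithm that is given only the box finds one in time $2^{O(ks)}$. By (7), all components have size $O(\Delta\log(m/\delta))$ with probability at least $1-\delta/2$. Markov's inequality for the time spent drawing $Z$ completes the proof. □

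### C.4 Logarithmically many rounds can be necessary

Take $n$ uniform variables over 32 symbols, two of which are called $\mathsf R$ and $\mathsf L$. For $j<n$, constraint $j$ requires
$$x_j=\mathsf R\Rightarrow x_{j+1}=\mathsf R\qquad\text{and}\qquad x_{j+1}=\mathsf L\Rightarrow x_j=\mathsf L.$$
Then $\Delta=2$ and $p_\star\le1/16$, so Theorem 4.2(a) applies. No solution has an $\mathsf R$ to the left of an $\mathsf L$.

Suppose that the draft contains the block $\mathsf R^{2s+1}\mathsf L^{2s+1}$. The center of one of the two runs must change. Both centers are at distance at least $s$ from every initially violated scope. Under the parallel Moser–Tardos rule, the set of positions masked so far spreads by at most one position per round. Hence $\tau>s$.

For $s=\lfloor(\log_2n)/40\rfloor$, each of $\lfloor n/(4s+2)\rfloor$ disjoint windows independently contains the block with probability at least $n^{-1/2}/1024$. Some window contains it with probability tending to one. Every kernel therefore has $\mathbb E\tau=\Omega(\log m)$.

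## D The output error for correlated data

*Proof of Theorem 5.1.* A run that starts in a closed set $D$ ends in $D$. Its output distribution gives $D$ probability at least $p(D)$, so its error is at least $\varepsilon^\star$.

For the upper bound, note first that every assignment starts some repair path. To find one, fix a solution and repeatedly overwrite the mask with its values. Each step reduces the Hamming distance to that solution, because the mask contains a violated scope.

Form a bipartite network with supply $p(x)$ at each $x\in\Omega$ and demand $p_{\mathcal F}(y)$ at each $y\in\mathcal F$. Join $x$ to $y$ with infinite capacity if a repair path leads from $x$ to $y$. For $A\subseteq\Omega$, let $D_A\supseteq A$ be the closed set of assignments reachable from $A$ by permitted steps. By the max-flow min-cut theorem, the maximum flow is
$$\min_{A\subseteq\Omega}\big(1-p(A)+p_{\mathcal F}(D_A)\big)\ge1-\varepsilon^\star.$$
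Send this flow along the corresponding repair paths, and send the remaining supply along arbitrary repair paths. The output of this plan shares mass at least $1-\varepsilon^\star$ with $p_{\mathcal F}$. Lemma 3.1 gives a kernel with the same output.

For (4), draw $\theta$ with probability $w_\theta$. Use the plan of Theorem 3.2 for $\mu^\theta$ if $\mu^\theta(\mathcal F)>0$, and any plan started from $\mu^\theta$ otherwise. Write $\nu^\theta$ for its output distribution. The combined plan starts from $p$ and returns $\sum_\theta w_\theta\nu^\theta$, while
$$p_{\mathcal F}=\sum_\theta w_\theta\frac{\mu^\theta(\mathcal F)}{p(\mathcal F)}\,\nu^\theta.$$
The distance between these mixtures is at most the distance between their weights, which is the right side of (4). Lemma 3.1 removes the hidden variable $\theta$.

Finally, if $p$ is not a product distribution, some coordinate $v$ is not independent of the others. There is then a value $a$ of positive probability such that conditioning on $x_v=a$ changes the distribution of the other coordinates. Impose the single constraint $x_v=a$. Those coordinates are never masked, so no kernel returns $p_{\mathcal F}$. □

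## E Further related work

**Sampling under the local lemma.** Jerrum (2024) surveys PRS, including relaxations of the extremal condition. Wang & Yin (2024) insert constraints one at a time. For $k$-CNF their condition has the form $p_\star\Delta^{4.82}\lesssim1$, with the same exponent as Theorem 4.2(b). Liu et al. (2026), Achlioptas (2026) and Jain et al. (2026) reach the optimal quadratic scale for efficient sampling. Closest in spirit is Achlioptas's flow construction, which gives an exact sampler for any satisfiable instance from exact solution counts. His walk changes variables outside violated constraints and may continue after reaching a solution. Moser–Tardos repair permits neither move.

**Sources of the techniques.** Conditioning on the box spanned by two samples is the standard reduction for disjoint occurrence (van den Berg & Fiebig, 1987). Iterating an injection, as in Lemma A.2, is the idea behind the involution principle of Garsia & Milne (1981). Lemma 3.1 is in the tradition of Derman & Strauch (1966), and Achlioptas (2026, Lemma 1) uses the same visit-count argument. The shortening in Lemma C.1 is the deletion property of left regular bands (Brown, 2000). The component estimate uses the 2-trees of Alon (1991), and the formula in Theorem 5.1 is an instance of the duality of Strassen (1965).
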